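\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{xspace}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ltsp}{\textsc{LTSP}\xspace}
\newcommand{\DP}{\textbf{DP}\xspace}
\newcommand{\VLB}{\mathit{VirtualLB}}
\newcommand{\OPT}{\mathit{OPT}}

\title{A Short Proof of the Exact Algorithm\\
for the Linear Tape Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnetic tapes hold large archives cheaply, but the time their users wait
depends heavily on the order in which files are read. In the Linear Tape
Scheduling Problem, $n$ read requests on $k$ distinct files of a single-track
tape are known in advance. The head starts at the right end, moves at constant
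speed and pays a fixed penalty per U-turn. Honor\'e, Simon and Suter proved that
a dynamic program minimizes the sum of the service times in time $O(k^3 n)$.

We give a short, self-contained proof of this theorem, in the same model and for
the same algorithm. Up to an affine change of the objective, moving to the right
is free. The problem thus amounts to reaching the leftmost requested file at the
lowest price. A recurrence for this price follows by cutting an arbitrary
trajectory when it serves the rightmost file, if it does. No preliminary result
on the structure of optimal schedules is needed.
\end{abstract}

\section{Introduction}

Many computing centers keep their archives on magnetic tape. The medium is cheap
and durable, but it is sequential: reaching a file means winding past everything
that lies in between. When several files are requested at once, a poor reading
order makes most users wait much longer than necessary.

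The Linear Tape Scheduling Problem (\ltsp) of Cardonha and Villa
Real~\cite{CR16} isolates this question. Files lie on a line and are read from
left to right, the head starts at the right end, and the sum of the service
times is to be minimized. Stopping to read a file on the way left benefits the
requests on that file and delays all other pending ones. Honor\'e, Simon and
Suter~\cite[Theorem~1]{HSS} showed that a dynamic program, called \DP, resolves
this trade-off exactly. It runs in time $O(k^3n)$ for $n$ requests on $k$
distinct files, and allows a fixed time penalty for each U-turn.

The purpose of this paper is to prove their theorem more simply. The place at
which a file is served does not depend on the schedule. Hence, the time spent
going left before it is served determines the time spent going right, and it
suffices to charge for the former. A subproblem can then stop as soon as the
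head reaches its left end, without knowing how far the head will later travel
back. This lets us define it over \emph{all} trajectories between two points,
and a suitable piece of such a trajectory is again a trajectory of the same
kind. The resulting recurrence is verified in two cases. It is that of \DP after
a change of variables.

Section~\ref{sec:related} compares this argument with the earlier ones, and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:algo} contains the
algorithm and its proof. Section~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:related}

The closest work is~\cite{HSS}, to which the theorem and the choice between
skipping a file and making a detour are due. Its proof first shows, by modifying
schedules, that some optimal schedule consists of strictly laminar detours. A
cell of the table is then interpreted through a best complete schedule under
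three side conditions. Finally, the delay of each file relative to a lower bound
is followed through the recurrence, over fourteen cases in total. Our proof uses
neither the laminarity lemma, nor the side conditions, nor this file-by-file
analysis.

Cardonha, Cire and Villa Real~\cite[Section~4.4]{CCR21} independently obtained a
quartic algorithm for at most one request per file and no U-turn penalty. (See
also their later article~\cite{CCR25}; our comparison is with~\cite{CCR21}.)
They too begin with a structural result, which arranges an optimal schedule into
blocks, and they use two mutually recursive tables. We follow them in indexing a
cell by an interval of files and a number of pending requests. Structural
properties of detours, and approximation algorithms, go back
to~\cite{CR16,CR18}.

Two of our tools are classical. Charging each time unit by the number of waiting
requests is usual for latency problems, as in the dynamic program of Afrati et
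al.~\cite{Afrati} for the Traveling Repairperson Problem on a line. Shifting the
cost of one direction of travel onto the other is a form of reweighting by a
potential, familiar from shortest paths~\cite{Johnson}. A quantity independent
of the schedule is also subtracted in~\cite{HSS}, where cells describe round
trips. Our contribution is the one-way subproblem obtained when only leftward
travel is charged, and its direct analysis on unrestricted trajectories.

\section{Model and Problem Descriptions}
\label{sec:model}

We use the model of~\cite{HSS}. The tape is the segment $[0,m]$. Files without a
request only act as gaps, so we number the requested files $1,\dots,k$ from left
to right ($k$ is written $n_{\mathit{req}}$ in~\cite{HSS}). File $f$ occupies
$[\ell_f,r_f]$ and has size $s_f=r_f-\ell_f$, where
\[
0\le \ell_1<r_1\le \ell_2<r_2\le\dots\le\ell_k<r_k\le m .
\]
It receives $x_f\ge1$ requests. We write $X_{a,b}=\sum_{f=a}^b x_f$, an empty
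sum being zero, and $n=X_{1,k}$.

A \emph{trajectory} is a finite sequence of moves at unit speed, possibly of
length zero, directed alternately to the left and to the right and beginning to
the left. Consecutive moves are separated by a U-turn lasting $U\ge0$ time
units. The trajectory \emph{serves} file $f$ at the first time $t_f$ at which
the head is at $r_f$ after having been at $\ell_f$. A \emph{schedule} is a
trajectory that starts at $m$ at time $0$ and serves all $k$ files. Its
\emph{cost} is $\sum_f x_ft_f$, and \ltsp asks for a schedule of minimum cost
$\OPT$. Running times count arithmetic operations and comparisons.

One might also require each file to be read in one uninterrupted move. This can
only increase service times, and it changes nothing for a schedule that never
turns strictly inside a requested file. The schedules computed below are of this
kind, so they are optimal under both conventions.

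\section{Algorithm}
\label{sec:algo}

We first rewrite the objective and recall \DP. We then give a recurrence for the
rewritten objective, prove it, and check that it makes the same choices as \DP.

\subsection{Preliminaries}

The head is \emph{rewinding} while it moves to the left or makes a U-turn
towards the left. The \emph{price} of a schedule is the integral, over the time
spent rewinding, of the number of requests not yet served. Moves and U-turns to
the right are free.

\begin{lemma}
\label{lem:price}
A schedule of price $p$ has cost $2p+K$, where $K=\sum_f x_f(r_f-m+U)$.
\end{lemma}

\begin{proof}
Suppose that, before serving $f$, the head travels a total distance $L$ to the
left and makes $j$ U-turns towards the left. It has then been rewinding for a
time $\rho_f=L+jU$. It started at $m$ and arrives at $r_f$ moving right, so it
has also traveled $L+r_f-m$ to the right and made $j+1$ U-turns towards the
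right. Hence $t_f=2\rho_f+r_f-m+U$. Summing over the requests gives the result,
as $p=\sum_f x_f\rho_f$.
\end{proof}

\subsection{Existing algorithm}

Let $N_a=X_{1,a-1}$. The algorithm \DP of~\cite{HSS} has a cell $T[a,b,\sigma]$
for all files $a\le b$ and each number $0\le\sigma\le X_{b+1,k}$ of skipped
requests. It sets $T[b,b,\sigma]=2s_b(\sigma+N_b)$. For $a<b$, the value
$T[a,b,\sigma]$ is the smallest of the following options, where $a<c\le b$:
\begin{align*}
\mathit{skip}:&\quad T[a,b-1,\sigma+x_b]+2(r_b-r_{b-1})(\sigma+N_a)
                 +2(\ell_b-r_{b-1})x_b,\\
\mathit{detour}_c:&\quad T[c,b,\sigma]+T[a,c-1,\sigma]
                 +2(r_b-r_{c-1})(\sigma+N_a)+2U(\sigma+N_c).
\end{align*}
The minimizing options are traced back from $T[1,k,0]$, and each option
$\mathit{detour}_c$ selected in a cell $T[a,b,\sigma]$ yields a \emph{detour}
$(c,b)$. In the schedule returned, the head travels left to $\ell_1$ and then
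right to $r_k$. For each detour $(c,b)$, it makes a round trip to $r_b$ upon
first reaching $\ell_c$. We use nothing about \DP beyond this definition.

\subsection{Algorithm}

Once the head is at $\ell_1$, a free move to the right serves all remaining
requests. Only the way to $\ell_1$ matters, which suggests the following
subproblem.

\begin{definition}
Let $a\le b$ be files and let $q$ be an integer with $X_{a,b}\le q\le n$. An
\emph{$(a,b,q)$-path} is any trajectory that starts at $r_b$ and stops upon
first reaching $\ell_a$. Its \emph{load} is initially $q$ and decreases by $x_f$
when the path serves a file $f\in\{a,\dots,b\}$. Its \emph{price} is the
integral of the load over the time spent rewinding.
\end{definition}

A path may turn anywhere and may go to the right of $r_b$. Its load is never
negative.

We define a number $R[a,b,q]$ together with an $(a,b,q)$-path $P[a,b,q]$. Let
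$R[b,b,q]=q\,s_b$, and let $P[b,b,q]$ be the straight move from $r_b$ to
$\ell_b$. For $a<b$, let $R[a,b,q]$ be the smallest of the following options,
where $a<c\le b$ and $q_c=q-X_{c,b}$:
\begin{align}
\mathit{skip}:&\quad q\,(r_b-r_{b-1})+R[a,b-1,q],\label{eq:skip}\\
\mathit{detour}_c:&\quad R[c,b,q]+q_c\,(U+r_b-r_{c-1})+R[a,c-1,q_c].
\label{eq:detour}
\end{align}
The path $P[a,b,q]$ is built from any minimizing option.
\begin{itemize}
\item For $\mathit{skip}$, move left to $r_{b-1}$ and follow $P[a,b-1,q]$.
\item For $\mathit{detour}_c$, follow $P[c,b,q]$, move right to $r_b$, move left
to $r_{c-1}$, and follow $P[a,c-1,q_c]$; see Figure~\ref{fig:detour}.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1cm,y=0.85cm]
\foreach \u/\v/\lab in {0/1/a, 2.2/3.2/{c-1}, 4.2/5.2/c, 7/8/b}{
  \fill[blue!15] (\u,0.3) rectangle (\v,-4.1);
  \node at ({(\u+\v)/2},-4.4) {$\lab$};
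}
\draw[very thick,|-|] (-0.4,0.3) -- (8.4,0.3) node[right] {Tape};
\draw[->] (-0.7,-0.8) -- (-0.7,-2.2) node[midway,left] {\textit{time}};
\draw[very thick,dotted] (8,0) -- (4.2,-1);
\draw (4.2,-1) -- (4.2,-1.2) -- (8,-2);
\draw[ultra thick,red!70!black] (8,-2) -- (8,-2.2) -- (3.2,-3.2);
\draw[very thick,dotted,->] (3.2,-3.2) -- (0,-4);
\node[right] at (8.4,-0.5) {$R[c,b,q]$};
\node[right] at (8.4,-1.5) {free};
\node[right] at (8.4,-2.6) {$q_c\,(U+r_b-r_{c-1})$};
\node[right] at (8.4,-3.6) {$R[a,c-1,q_c]$};
\end{tikzpicture}
\caption{The four consecutive pieces of the option $\mathit{detour}_c$ and their
prices. Dotted lines stand for paths of smaller subproblems.}
\label{fig:detour}
\end{figure}

\subsection{Proof of the algorithm}

\begin{lemma}
\label{lem:path}
The minimum price of an $(a,b,q)$-path is $R[a,b,q]$, and $P[a,b,q]$ attains it.
\end{lemma}

\begin{proof}
We use induction on $b-a$. If $a=b$, the load stays equal to $q$ and the
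straight move is cheapest. Let $a<b$.

The price of $P[a,b,q]$ is at most $R[a,b,q]$. Indeed, the terms
of~\eqref{eq:skip} or~\eqref{eq:detour} pay for its pieces in order. For a
detour, the move to $r_b$ is free and leaves all of $c,\dots,b$ served, so the
load after it is $q_c$.

Conversely, consider any $(a,b,q)$-path.

\emph{Suppose that it does not serve $b$.} Until it first reaches $r_{b-1}$, its
load is $q$ and it rewinds for at least $r_b-r_{b-1}$ time units. The remainder
is an $(a,b-1,q)$-path, with the same load at every moment. The price is thus at
least~\eqref{eq:skip}.

\emph{Suppose that it serves $b$, at time $t$.} Let $c$ be the leftmost file
such that $\ell_c$ is visited before $t$. We have $c\le b$ because $b$ is
served, and $c>a$ because the path stops at $\ell_a$. As the head has gone from
$\ell_c$ to $r_b$, the files of $\{a,\dots,b\}$ served by time $t$ are exactly
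$c,\dots,b$. Let $t'$ be the first time after $t$ at which the head is at
$r_{c-1}$. The path contains three pieces that do not overlap in time.
\begin{itemize}
\item Up to the first visit of $\ell_c$, it is a $(c,b,q)$-path with the same
load.
\item From $t$ to $t'$, its load is $q_c$. The head arrives at $r_b$ moving
right at time $t$, so it must rewind for at least $U+r_b-r_{c-1}$ time units.
\item From $t'$ on, it is an $(a,c-1,q_c)$-path with the same load, since
$\ell_{c-1}$ is not visited before $t'$.
\end{itemize}
The price is thus at least~\eqref{eq:detour}. In both cases, it is at least
$R[a,b,q]$.
\end{proof}

The theorem of Honor\'e, Simon and Suter follows. As in~\cite{HSS}, we write
$\VLB=\sum_f x_f(m-\ell_f+s_f+U)$.

\begin{theorem}
\label{thm:main}
On every instance of \ltsp with $n$ requests on $k$ files and U-turn penalty
$U\ge0$, \DP returns an optimal schedule in time $O(k^3n)$. Moreover,
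$\OPT=T[1,k,0]+\VLB$.
\end{theorem}

\begin{proof}
Every schedule pays at least $n(m-r_k)$ until it first reaches $r_k$. It then
follows a $(1,k,n)$-path, whose load is the number of requests not yet served.
By Lemmas~\ref{lem:price} and~\ref{lem:path}, it is therefore optimal to move to
$r_k$, follow $P[1,k,n]$, and finish with a free move to $r_k$. This gives
\begin{equation}
\label{eq:opt}
\OPT=2R[1,k,n]+2n(m-r_k)+K .
\end{equation}
Each of the tables $R$ and $T$ has $O(k^2n)$ cells, and each cell has at most
$k$ options, evaluated in constant time from the prefix sums of the $x_f$. So
both are filled in time $O(k^3n)$, and $R$ already solves \ltsp within this
bound.

It remains to see that \DP is the same algorithm in other variables. Let
$\Phi_{a,b}=\sum_{f=a}^b x_f(r_b-\ell_f)$. We claim that
\begin{equation}
\label{eq:change}
T[a,b,\sigma]=2\bigl(R[a,b,q]-\Phi_{a,b}\bigr)
\qquad\text{for } q=\sigma+X_{1,b}.
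\end{equation}
This holds for $a=b$, since $(q-x_b)s_b=(\sigma+N_b)s_b$. For $a<b$, we have
$q_c=\sigma+N_c$, so options of the same name in $T$ and $R$ call corresponding
cells. Their other terms match as well. Indeed, with $\delta_c=r_b-r_{c-1}$, we
have $\Phi_{a,b}=\Phi_{a,c-1}+\Phi_{c,b}+X_{a,c-1}\delta_c$, whence
\begin{align*}
q\,\delta_b-(\Phi_{a,b}-\Phi_{a,b-1})
  &=\delta_b(\sigma+N_a)+(\ell_b-r_{b-1})x_b,\\
q_c(U+\delta_c)-(\Phi_{a,b}-\Phi_{a,c-1}-\Phi_{c,b})
  &=\delta_c(\sigma+N_a)+U(\sigma+N_c).
\end{align*}
By induction on $b-a$, Equation~\eqref{eq:change} thus holds option by option.
The two tables have the same minimizing options, so \DP returns an optimal
schedule of the form described above. Finally, substituting
$2R[1,k,n]=T[1,k,0]+2\Phi_{1,k}$ in~\eqref{eq:opt} gives $\OPT=T[1,k,0]+\VLB$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Charging only for rewinding turns \ltsp into the search for a cheapest one-way
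path, and the optimality of \DP follows from asking whether that path serves the
rightmost file. The existence of an optimal schedule whose detours are pairwise
nested or disjoint is now a consequence of the theorem, since the recursion only
produces such schedules.

The running time is that of~\cite{HSS}. It is polynomial when the requests are
listed one by one, as in the definition of \ltsp, and pseudo-polynomial when the
multiplicities $x_f$ are written in binary. We do not address the complexity of
this second variant, which was left open in~\cite{HSS}.

\begin{thebibliography}{9}

\bibitem{Afrati}
F.~Afrati, S.~Cosmadakis, C.~H. Papadimitriou, G.~Papageorgiou, and
N.~Papakostantinou.
The complexity of the travelling repairman problem.
\emph{RAIRO Informatique Th\'eorique et Applications}, 20(1):79--87, 1986.

\bibitem{CR16}
C.~Cardonha and L.~C. Villa Real.
Online algorithms for the linear tape scheduling problem.
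In \emph{Proceedings of ICAPS}, 2016.

\bibitem{CR18}
C.~Cardonha and L.~C. Villa Real.
Theoretical and practical aspects of the linear tape scheduling problem.
arXiv:1810.09005, 2018.

\bibitem{CCR21}
C.~H. Cardonha, A.~A. Cire, and L.~C. Villa Real.
On approximate sequencing policies for linear storage devices.
arXiv:2112.07018, first posted in 2021.

\bibitem{CCR25}
C.~H. Cardonha, A.~A. Cire, and L.~C. Villa Real.
Design and analysis of efficient sequencing policies for linear cold storage
devices.
\emph{Production and Operations Management}, pages 2232--2251, 2025.
doi:10.1177/10591478251313785.

\bibitem{HSS}
V.~Honor\'e, B.~Simon, and F.~Suter.
An exact algorithm for the linear tape scheduling problem.
In \emph{Proceedings of ICAPS}, volume~32, pages 151--159, 2022.
Full version, to which we refer: arXiv:2112.09384.

\bibitem{Johnson}
D.~B. Johnson.
Efficient algorithms for shortest paths in sparse networks.
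\emph{Journal of the ACM}, 24(1):1--13, 1977.

\end{thebibliography}

\end{document}
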